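# The Sample Cost of Staying Feasible under Decision-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex stochastic optimization with $m$ linearly independent linear constraints whose right-hand sides are means of distributions that react to the decision. Wang et al. showed that, under a small-sensitivity condition, repeated constrained minimization with exact expectations converges to a unique equilibrium point. We ask what it costs to make the deployed decisions satisfy the constraints that they themselves induce, when each deployment yields one sub-Gaussian sample of the constraints. Fix the contraction factor, conditioning, noise levels and confidence, and give the learner these constants and a strictly feasible starting point. If feasibility is ignored, the worst-case number of samples needed to locate the equilibrium within a small distance $\delta$ is $\Theta(m/\delta^2)$. If every deployment must be feasible, we prove that it is $\Theta(m^{3/2}\log m/\delta^2)$. The lower bound applies to all adaptive randomized algorithms. It persists when $cm/\delta^2$ infeasible deployments are allowed, for a small constant $c$. Thus a budget of violations does not change the order of the cost until it is comparable to the entire sample size of a method that ignores feasibility. The upper bound is attained by a guarded form of repeated constrained minimization.

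## I. Introduction

A decision maker often learns about a constraint only by acting. A parking operator, for instance, finds out whether a vector of prices overloads some street by posting the prices and observing the occupancy. The observation is noisy, the demand depends on the prices, and an overload has occurred by the time it is measured.

Feedback from decisions to data is the subject of performative prediction [3]. Wang, Liu, Parisini, Zavlanos and Johansson [1] extended this framework to constraints $Gx\le\xi(x)$, where $\xi(x)\in\mathbb R^m$ is the mean of a distribution induced by $x$. They gave a condition under which repeated constrained minimization (RCM) is a contraction. Their analysis uses exact expectations, and their iterates satisfy $Gx_{t+1}\le\xi(x_t)$, the constraint induced by the *previous* decision. The same holds for the projected gradient method in [2]. The constraint that the system experiences, however, is $Gx_{t+1}\le\xi(x_{t+1})$.

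In this paper we determine the sample cost of adding this stronger feasibility to the guarantee of [1]. We keep its assumptions and contraction condition, and we assume known constants, a strictly feasible start and standard noise bounds. With the constants fixed, a sampled version of RCM reaches a small accuracy $\delta$ after $O(m/\delta^2)$ deployments, which is optimal. We show that an algorithm whose deployments are all feasible needs $\Omega(m^{3/2}\log m/\delta^2)$ of them in the worst case, and we give an algorithm that matches this bound, including the logarithm. The lower bound remains valid when a small constant times $m/\delta^2$ infeasible deployments are permitted. The sample complexity therefore falls by a factor of order $\sqrt m\log m$ while the violation budget changes by only a constant factor.

The closest works are [1], [2]. Stochastic methods for performative problems with fixed constraints are analyzed in [4], [5], and [6] gives error bounds for constrained feedback optimization with decision-dependent distributions. Known lower bounds concern the rates of retraining schemes [7], computational hardness beyond the contraction regime [8], and the deployments needed to find stable mixtures [9]. They do not measure the cost of respecting constraints that move with the decision.

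A second related subject is safe learning with unknown constraints [10]–[12]. From it we take the use of a barrier and the idea of limiting a step by the slack divided by a Lipschitz constant. Lower bounds are available for safe bandit and online problems [13]–[15]. We are not aware of an earlier tight result in which feasibility multiplies the sample complexity by a power of the number of constraints. Our algorithm also borrows from interior-point methods. Controlling an $\ell_\infty$ error with norm-limited moves and a potential function goes back to the chasing game of Lee and Sidford [16] (see also [17]), and dyadic refresh schedules appear in [18]. We use a different potential and vary the measurement accuracy in order to avoid extra logarithms. The lower bound uses Assouad's and Fano's arguments [19] and sequential change of measure [20].

Section II states the model. Section III presents the algorithms, Section IV gives the lower bound, and Section V concludes. The proofs are collected in the Appendix.

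## II. Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, $\mathbf 1$ for the all-ones vector and $G^+$ for the pseudoinverse of $G$. Vector inequalities are coordinatewise.

### A. Main Definitions

As in [1], the problem is
$$\min_x\ \mathbb E_{z\sim\mathcal D(x)}[l(x,z)]\quad\text{s.t.}\quad Gx\le\xi(x):=\mathbb E_{w\sim\mathcal D_g(x)}[w],\tag{1}$$
with $x\in\mathbb R^n$ and $G\in\mathbb R^{m\times n}$. Put
$$f_{x'}(x)=\mathbb E_{z\sim\mathcal D(x')}[l(x,z)],\qquad X(f,u)=\arg\min\{f(x):Gx\le u\}.$$

**Definition 1** (Equilibrium point). A point $x_s$ is an equilibrium point if $x_s=X(f_{x_s},\xi_s)$, where $\xi_s=\xi(x_s)$.

**Definition 2** (Deployment). Deploying $x$ returns one fresh pair $(z,w)$ whose marginals, conditionally on the past, are $\mathcal D(x)$ and $\mathcal D_g(x)$. The deployment is *feasible* if $Gx\le\xi(x)$.

An algorithm knows $l$, $G$ and the constants below. It chooses deployments adaptively, possibly at random, and then outputs a point $\hat x$. Repeated deployments of one point are counted separately.

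**Definition 3** (Accuracy and budget). An algorithm has *accuracy $\delta$ and budget $K$* on a class of problems if, on each of them, with probability at least $0.9$, both $\|\hat x-x_s\|\le\delta$ and at most $K$ deployments are infeasible. We allow $K=\infty$.

### B. Key Assumptions and Preliminary Results

The first two assumptions are the hypotheses of [1, Theorem 1], which shows that under them $x_s$ exists and is unique.

**Assumption 1.** The loss $l$ is twice continuously differentiable and $\gamma$-strongly convex in $x$. The gradient $\nabla_xl$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$. The matrix $G$ has full row rank.

**Assumption 2.** The maps $\mathcal D$ and $\mathcal D_g$ are $\epsilon$- and $\epsilon_g$-Lipschitz in the 1-Wasserstein distance, and $q:=a+b<1$, where
$$a=\frac{\epsilon\beta_z}{\gamma},\qquad b=L\epsilon_g,\qquad L=\sqrt{\frac{\beta_x}{\gamma\,\lambda_{\min}(GG^{\rm T})}}.$$

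The next two concern the samples and the starting point.

**Assumption 3.** There are $\sigma>0$ and $\sigma_l\ge0$ such that, for every $x$, each coordinate of $w-\xi(x)$ is $\sigma$-sub-Gaussian under $\mathcal D_g(x)$, and
$$\mathbb E_{z\sim\mathcal D(x)}\|\nabla_xl(x_s,z)-\nabla f_x(x_s)\|^2\le\gamma^2\sigma_l^2.$$

**Assumption 4.** The algorithm is given $x^0$ and $\mu,R>0$ with $Gx^0\le\xi(x^0)-\mu\mathbf 1$ and $\|x^0-x_s\|\le R$.

Throughout, $C$ denotes a constant that depends only on $q$ and may change between occurrences. Kantorovich–Rubinstein duality gives
$$\|\xi(x)-\xi(x')\|\le\epsilon_g\|x-x'\|,\qquad\|\nabla f_x(y)-\nabla f_{x'}(y)\|\le\gamma a\|x-x'\|.\tag{2}$$
We use the perturbation estimates of [1], [3], [21] in the following form.

**Lemma 1.** Under Assumptions 1 and 2, let $\hat f$ be an average of finitely many losses $l(\cdot,z)$. Then $X(\hat f,\cdot)$ is $L$-Lipschitz, and for every $x$,
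$$\|X(\hat f,\xi_s)-x_s\|\le a\|x-x_s\|+\gamma^{-1}\|\nabla\hat f(x_s)-\nabla f_x(x_s)\|.$$

## III. Algorithms that Reach the Equilibrium from Samples

Both algorithms run in epochs. Let $\rho=(1+q)/2$, $R_k=\rho^kR$ and $k_\delta=\min\{k:R_k\le\delta\}$, where $0<\delta<R$.

### A. Sampled Repeated Constrained Minimization

As a baseline, we replace the expectations in RCM by averages. In epoch $k$, deploy $x^{k-1}$ a total of
$$\left\lceil\frac{4(L\sigma\sqrt m+\sigma_l)^2}{(1-q)^2R_{k-1}^2}\right\rceil$$
times. Form the empirical loss $\hat f_k$ and the sample mean $\bar w_k$, and set $x^k=X(\hat f_k,\bar w_k)$. Stop at $k=k_{\delta/10}$.

**Proposition 1.** Under Assumptions 1–4, sampled RCM has accuracy $\delta$ and budget $\infty$. Its number of deployments is at most
$$C\,\frac{L^2\sigma^2m+\sigma_l^2}{\delta^2}+C\ln\frac{2R}{\delta}.$$

This routine estimate is proved in Appendix A. It gives no control of feasibility.

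### B. Guarded Repeated Constrained Minimization

To remain feasible, we keep a vector $u$ close to $\xi(x)$ and tighten each constraint by a margin $\tau$.

**Definition 4** (Rule). A $(\tau,r)$-rule is an $L$-Lipschitz map $H:\mathbb R^m\to\mathbb R^n$ such that $GH(u)\le u-\tau\mathbf 1$ for all $u$, and $\|H(\xi_s)-x_s\|\le r$.

Convex combinations of $(\tau,r)$-rules are $(\tau,r)$-rules. The property is also preserved when $\tau$ decreases or $r$ increases.

**Lemma 2.** Under Assumptions 1 and 2, let $H$ be a $(\tau,r)$-rule, and let $x=H(u)$ satisfy $\|\xi(x)-u\|_\infty\le\tau$. Then $x$ is feasible, and every $(\tau,r)$-rule $H'$, including $H$, satisfies
$$\|H'(u)-x_s\|\le\frac{r+L\sqrt m\,\tau}{1-b}.$$

The difficulty lies in updating $u$. A fresh estimate with error of order $\tau$ in each coordinate can move $u$ by order $\sqrt m\,\tau$. The distribution may concentrate its whole response on a single constraint, and so exceed the margin.

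We therefore move $u$ in short Euclidean steps. Their direction is given by the function
$$g(v)=\Big(\frac{5v}{1-|v|}\Big)^5,\qquad|v|<1,$$
applied coordinatewise to an estimate of $(\xi(x)-u)/\tau$. Its flatness at zero suppresses the many small estimation errors. Its growth near $\pm1$ ensures that the expensive measurements needed near the boundary are rare.

Algorithm 1 uses these steps to pass from one rule to another. Set
$$\eta=\frac{1-q}{13},\qquad\omega=\frac{\eta^2}{2500},\qquad\bar k=\lceil\log_2\sqrt m\rceil.$$
Let $\nu(t)$ be the largest $k\le\bar k$ such that $2^k$ divides $t$. In particular, $\nu(0)=\bar k$.

---

**Algorithm 1: Transfer$(H,H',u,\tau,r,p)$**

Set $S=\lceil4r/((1-q)\omega L\tau)\rceil$, $T=\lceil10^7S/(\eta\omega)\rceil$ and $\ell=\ln(2mT/p)$. Initialize $j=0$, $d_0=1$ and $\hat\xi_{-1}=u$. For $t=0,1,\dots$:

1. Let $x_t=(1-j/S)H(u)+(j/S)H'(u)$ and $\omega_t=\omega\min\{d_t,2^{-\nu(t)/3}\}$.
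2. Deploy $x_t$ a total of $\lceil2\sigma^2\ell/(\tau\omega_t)^2\rceil$ times, and let $\bar w_t$ be the sample mean.
3. Let $\hat\xi_t$ be the Euclidean projection of $\hat\xi_{t-1}$ onto the box $\{y:\|y-\bar w_t\|_\infty\le\tau\omega_t\}$.
4. Put $\hat v_t=(\hat\xi_t-u)/\tau$, $\hat g_t=g(\hat v_t)$ and $d_{t+1}=1-\|\hat v_t\|_\infty$.
5. If $\|\hat g_t\|>1$, *correct*: $u\leftarrow u+\tau\omega d_t\,\hat g_t/\|\hat g_t\|$. Otherwise, if $j<S$, *advance*: $j\leftarrow j+1$. Otherwise return $u$.

---

**Lemma 3.** Suppose Assumptions 1–3 hold and $p\in(0,1)$. Let $H,H'$ be $(\tau,r)$-rules with $r\ge L\sqrt m\,\tau>0$, and let $\|\xi(H(u))-u\|_{10}\le\tau/2$. With probability at least $1-p$, Algorithm 1 makes only feasible deployments, returns $u'$ with $\|\xi(H'(u'))-u'\|_{10}\le\tau/4$, and uses at most
$$C\,\frac r{L\tau}\Big(1+\frac{\sigma^2}{\tau^2}\ln\frac{2r}{L\tau p}\Big)\tag{3}$$
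deployments.

The full method calls Algorithm 1 once per epoch, with
$$\tau_k=\min\Big\{\frac\mu2,\frac{(1-q)R_k}{6L\sqrt m}\Big\},\qquad p_k=\frac{1-\rho}{20}\,\rho^{k_\delta-k}.$$

---

**Algorithm 2: Guarded RCM**

Deploy $x^0$ a total of $\lceil32\sigma^2m^{1/5}\tau_0^{-2}\ln(2m/p_0)\rceil$ times. Let $u^0$ be the sample mean of $w$, and put $H_0(u)=x^0+G^+(u-u^0)$. For $k=1,\dots,k_\delta$:

1. Deploy $x^{k-1}$ a total of $1+\lfloor36\sigma_l^2/((1-q)^2R_k^2p_k)\rfloor$ times, and form the empirical loss $\hat f_k$.
2. Define $H_k(u)=X(\hat f_k,u-\tau_k\mathbf 1)$.
3. Set $u^k=\text{Transfer}(H_{k-1},H_k,u^{k-1},\tau_k,3R_{k-1},p_k)$ and $x^k=H_k(u^k)$.

Output $x^{k_\delta}$.

---

The run is abandoned if $\|\hat v_t\|_\infty\ge1$ in some round, or if the bound (4) below would be exceeded. Neither happens on the success event in the proof.

**Theorem 1.** Under Assumptions 1–4, guarded RCM has accuracy $\delta$ and budget $0$. Its number of deployments is at most
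$$C\,\frac{L^2\sigma^2m^{3/2}\ln(2m)+\sigma_l^2}{\delta^2}+C'\ln\frac{2R}{\delta},\tag{4}$$
where $C'$ depends on $m$ and the known constants but not on $\delta$. If $\mu\ge R/(3L\sqrt m)$, then $C'\le C\sqrt m$.

Appendices B and C contain the proof, which also shows that the output is feasible on the success event. Theorem 1 covers the whole region $q<1$ of [1]. Compared with Proposition 1, the cost of the objective noise keeps its order, while the cost of the constraint noise is multiplied by $\sqrt m\ln(2m)$.

## IV. Relating Infeasible Deployments and Sample Size

We now show that this factor is necessary, even for a known quadratic objective. For $b\in(0,1)$, let $\mathcal Q(m,b,\sigma,R)$ consist of the problems
$$\min_{x\in\mathbb R^m}\ \tfrac12\|x\|^2\quad\text{s.t.}\quad x\ge\phi(x),$$
written in the form (1) with $G=-I$, $\mathcal D_g(x)=\mathcal N(-\phi(x),\sigma^2I)$ and $\mathcal D$ a fixed point mass. Here $\phi$ is any $b$-Lipschitz map for which Assumption 4 holds with $\mu=R/(2\sqrt m)$ and $x^0=\mu\mathbf 1$. These problems satisfy Assumptions 1–4 with $L=1$, $q=b$ and $\sigma_l=0$.

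**Theorem 2.** Let $0<\delta\le\min\{\sigma,bR/80\}$ and $\Lambda=m\sigma^2/\delta^2$. Suppose an algorithm makes at most $N$ deployments and has accuracy $\delta$ and budget $K$ on $\mathcal Q(m,b,\sigma,R)$.

(i) For every $K$, we have $N\ge\Lambda/5000$.

(ii) If $K\le\Lambda/5000$, then $N\ge c_b\,\Lambda\sqrt m\ln(2m)$, where $c_b>0$ depends only on $b$.

The proof, given in Appendix D, hides the equilibrium in a ball of radius $O(\delta/b)$, where any accurate algorithm must take many samples. This ball is surrounded by about $b\sqrt m/10$ thin shells. Across each shell, one randomly chosen constraint tightens by order $\delta/(b\sqrt m)$. A point inside the shells cannot leave this much room in most coordinates at once. The algorithm must therefore learn about each change while it is in the corresponding shell. Since there are many shells, it can afford only a small probability of error in each, which produces the logarithm.

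Combining Proposition 1 with Theorems 1 and 2 gives the following dichotomy.

**Corollary 1.** Fix $b\in(0,1)$ and let $0<\delta\le b/80$. Let $N^*(K)$ be the smallest worst-case number of deployments among algorithms with accuracy $\delta$ and budget $K$ on $\mathcal Q(m,b,1,1)$. There is a constant $C_b$ such that, up to factors depending only on $b$,
$$N^*(K)\asymp\begin{cases}m^{3/2}\ln(2m)/\delta^2,&0\le K\le m/(5000\,\delta^2),\\[2pt] m/\delta^2,&K\ge C_b\,m/\delta^2.\end{cases}$$

In the second case, the budget exceeds the total number of deployments of sampled RCM.

**Remark 1.** In the hard instances, the equilibrium is also the unique optimal point of (1). Theorem 2 therefore applies to both solution concepts of [1]. Its proof only counts deployments that violate a constraint by more than $20\delta/\sqrt m$, so ignoring smaller violations does not help.

**Remark 2.** We have not optimized the dependence on $q$, and the numerical constants are loose. The hard maps $\phi$ are Lipschitz, as [1] permits, but the constraints need not be smooth or convex. Theorem 2 thus does not settle the lower-bound question for safe *convex* optimization noted in [12].

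## V. Conclusion

Given a strictly feasible start and standard noise bounds, the convergence guarantee of [1] can be strengthened to feasibility of every deployment throughout its contraction region. For a fixed contraction factor, this multiplies the worst-case sample cost of the constraints by order $\sqrt m\log m$. The same factor is paid by algorithms whose violations amount to a small constant fraction of the unrestricted sample size. The transition between the two regimes of Corollary 1 and the sharp dependence on $q$ remain open.

## Appendix

### A. Proofs of Lemmas 1 and 2 and Proposition 1

*Lemma 1.* Let $y=X(\hat f,u)$, $y'=X(\hat f,u')$ and $h=G^+(u-u')$. Then $G(y'+h)\le u$ and $G(y-h)\le u'$. Adding the two first-order optimality conditions gives
$$\langle\nabla\hat f(y)-\nabla\hat f(y'),\,y-y'-h\rangle\le0.$$
The gradient difference equals $Q(y-y')$ for an averaged Hessian $Q$ with $\gamma I\preceq Q\preceq\beta_xI$. Cauchy–Schwarz in the $Q$-inner product gives $\|y-y'\|\le\sqrt{\beta_x/\gamma}\,\|h\|\le L\|u-u'\|$.

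Now let $y=X(\hat f,\xi_s)$. The points $y$ and $x_s$ are minimizers over the same set, so
$$\gamma\|y-x_s\|^2\le\langle\nabla\hat f(y)-\nabla\hat f(x_s),y-x_s\rangle\le\langle\nabla f_{x_s}(x_s)-\nabla\hat f(x_s),y-x_s\rangle.$$
Add and subtract $\nabla f_x(x_s)$ and apply (2). ∎

*Lemma 2.* We have $Gx\le u-\tau\mathbf 1\le\xi(x)$. Put $D=r+L\|u-\xi_s\|$. Every $(\tau,r)$-rule satisfies $\|H'(u)-x_s\|\le D$, and in particular $\|x-x_s\|\le D$. By (2), $\|u-\xi_s\|\le\sqrt m\,\tau+\epsilon_gD$. Hence $D\le r+L\sqrt m\,\tau+bD$. ∎

*Proposition 1.* By Lemma 1,
$$\|x^k-x_s\|\le q\|x^{k-1}-x_s\|+L\|\bar w_k-\xi(x^{k-1})\|+\gamma^{-1}\|\nabla\hat f_k(x_s)-\nabla f_{x^{k-1}}(x_s)\|.$$
By Assumption 3 and the batch size, the last two terms have total expectation at most $(1-q)R_{k-1}/2$. Induction gives $\mathbb E\|x^k-x_s\|\le R_k$, and Markov's inequality gives the accuracy. Summing the geometric batch sizes gives the count. ∎

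### B. Proof of Lemma 3

We first show that $g$ is stable under small perturbations.

**Lemma 4.** If $\|v\|_\infty<1$, $\|y\|_\infty\le4\omega(1-\|v\|_\infty)$ and $\|y\|_{10}\le5\omega$, then
$$\|g(v+y)-g(v)\|\le\eta(\|g(v)\|+1).$$

*Proof.* Let $\kappa=\eta/20$, so that $4\omega\le\kappa/4$. If $|y_i|\le\kappa|v_i|$, then $v_i$ and $1-|v_i|$ each change by a factor in $[1-\kappa,1+\kappa]$. Thus
$$|g(v_i+y_i)-g(v_i)|\le\Big[\Big(\frac{1+\kappa}{1-\kappa}\Big)^5-1\Big]|g(v_i)|\le\eta|g(v_i)|.$$
Otherwise $|v_i|$ and $|v_i+y_i|$ are at most $2|y_i|/\kappa\le1/2$. The difference is then at most $2(20|y_i|/\kappa)^5\le(500|y_i|/\eta)^5$. The vector with these last entries has Euclidean norm $(500\|y\|_{10}/\eta)^5\le\eta^5\le\eta$. ∎

Write $\xi_t=\xi(x_t)$. Conditionally on the past, the box in round $t$ misses $\xi_t$ with probability at most $2me^{-\ell}=p/T$. We work on the event that no box misses in an executed round $t<T$, and we consider only these rounds.

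Let $u_t$ be the value of $u$ at the start of round $t$, and put
$$v_t=(\xi_t-u_t)/\tau,\qquad\Gamma_t=1-\|v_t\|_\infty.$$
Steps 1 and 2 prove by induction that
$$0<\Gamma_t/2\le d_t\le\min\{1,2\Gamma_t\},\qquad\|\xi_{t'}-\xi_{t'-1}\|\le\tau\omega\quad(1\le t'\le t).\tag{5}$$
This holds at $t=0$ because $\Gamma_0\ge1/2$. By Lemma 2, (5) implies that $x_t$ is feasible.

*Step 1: estimation error.* Assume (5), and let $y_t=\hat v_t-v_t=(\hat\xi_t-\xi_t)/\tau$. The box contains $\xi_t$, and projection onto it acts coordinatewise. Therefore
$$|y_{t,i}|\le2\omega_t,\qquad|y_{t,i}|\le|y_{t-1,i}|+|\xi_{t,i}-\xi_{t-1,i}|/\tau,$$
where the second inequality is for $t\ge1$. The first gives $\|y_t\|_\infty\le4\omega\Gamma_t$.

Fix $k\le\bar k$. Apply the first inequality at the last multiple of $2^k$ not exceeding $t$, and the second in the rounds since then. By (5), there is a vector $\zeta\ge0$ with
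$$|y_{t,i}|\le2\omega2^{-k/3}+\zeta_i,\qquad\|\zeta\|\le(2^k-1)\omega.$$
Hence at most $2^{8k/3}$ coordinates satisfy $|y_{t,i}|>3\omega2^{-k/3}$, and none does for $k=0$. Grouping the coordinates by size yields
$$\|y_t\|_{10}^{10}\le(3\omega)^{10}\Big(\sum_{k=1}^{\bar k}2^{8k/3}\,2^{-10(k-1)/3}+m\,2^{-10\bar k/3}\Big)\le19(3\omega)^{10}\le(5\omega)^{10}.$$
Lemma 4 now gives
$$\|\hat g_t-g(v_t)\|\le\eta(\|g(v_t)\|+1),\qquad\|g(v_t)\|+1\le\frac{\|\hat g_t\|+1}{1-\eta}.\tag{6}$$
If $\|\hat g_t\|\le1$, then $\|g(v_t)\|\le2$. Since $\|g(v_t)\|\ge(5\|v_t\|_{10})^5$, we obtain
$$\|\hat g_t\|\le1\quad\Longrightarrow\quad\|v_t\|_{10}\le1/4\ \text{ and }\ \Gamma_t\ge3/4.\tag{7}$$

*Step 2: movement.* In a correction, $u$ moves by $\tau\omega d_t$, so $\xi$ moves by at most $b\tau\omega d_t$. Thus
$$v_{t+1}-v_t=\omega d_t\big(-\hat g_t/\|\hat g_t\|+h_t\big),\qquad\|h_t\|\le b.\tag{8}$$
In an advance, Lemma 2 gives $\|H'(u_t)-H(u_t)\|\le4r/(1-q)$. Since $\epsilon_g\le1/L$, the choice of $S$ ensures that $\xi$ moves by at most $\tau\omega$. Hence $\|v_{t+1}-v_t\|\le\omega$.

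In both cases $\|\xi_{t+1}-\xi_t\|\le\tau\omega$, and by (5) and (7), $\|v_{t+1}-v_t\|\le4\omega\Gamma_t$. Consequently $\Gamma_{t+1}$ and $d_{t+1}$ both lie in $[(1-4\omega)\Gamma_t,(1+4\omega)\Gamma_t]$. This proves (5) for $t+1$, and it shows that $d_{t+1}\le3d_t$.

Lemma 4 also applies to the perturbation $v_{t+1}-v_t$. Together with (6), it gives
$$\|g(v_{t+1})-\hat g_t\|\le3\eta(\|\hat g_t\|+1).\tag{9}$$

*Step 3: potential.* The function $\Psi(v)=\sum_i\int_0^{v_i}g(s)\,ds$ is convex and nonnegative on $(-1,1)^m$. Since $\|v_0\|_{10}\le1/2$,
$$\Psi(v_0)\le\|v_0\|\,\|g(v_0)\|\le5^5\sqrt m\le5^5S.$$
Convexity gives $\Psi(v_{t+1})-\Psi(v_t)\le\langle g(v_{t+1}),v_{t+1}-v_t\rangle$. By (9), an advance increases $\Psi$ by at most $2\omega$. By (8) and (9), a correction satisfies
$$\Psi(v_{t+1})-\Psi(v_t)\le-(1-b-12\eta)\,\omega d_t\|\hat g_t\|\le-\eta\omega d_t\|\hat g_t\|.$$

In a correction we also have $\|\hat g_t\|\ge(4d_t)^{-5}$. Indeed, if $\|\hat v_t\|_\infty\ge1/5$, then $\|\hat g_t\|\ge d_{t+1}^{-5}\ge(3d_t)^{-5}$. Otherwise $3d_t\ge d_{t+1}>4/5$, so $(4d_t)^{-5}<1<\|\hat g_t\|$. As $d_t\le1$, each correction lowers $\Psi$ by at least $4^{-5}\eta\omega d_t^{-2}$.

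There are at most $S+1$ other rounds, and in each of them $d_t\ge3/8$ by (5) and (7). Summing over the executed rounds $t<T$ gives
$$\sum_td_t^{-2}\le\frac{4^5(5^5S+2\omega S)}{\eta\omega}+8(S+1)<T.\tag{10}$$
Every term is at least one, so the algorithm returns in fewer than $T$ rounds. The returned vector has the required property by (7).

*Step 4: deployments.* Since $2^{\bar k}\le T$,
$$\sum_{t<T}2^{2\nu(t)/3}\le\sum_{k=0}^{\bar k}\lceil T2^{-k}\rceil\,2^{2k/3}\le10T.$$
With (10), the number of deployments is at most $T(1+22\sigma^2\ell/(\tau\omega)^2)$. Finally, $T\le Cr/(L\tau)$ and $m\le(r/(L\tau))^2$, which gives (3). ∎

### C. Proof of Theorem 1

We show by induction that, outside events of total probability at most $2\sum_kp_k\le0.1$, all deployments are feasible and
$$H_k\text{ is a }(\tau_k,3R_k)\text{-rule},\qquad\|\xi(x^k)-u^k\|_{10}\le\tau_k/4,\qquad\|x^k-x_s\|\le R_k.\tag{11}$$

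*Initialization.* With probability at least $1-p_0$, we have $\|u^0-\xi(x^0)\|_\infty\le\tau_0m^{-1/10}/4$. The map $H_0$ is $L$-Lipschitz and $H_0(u^0)=x^0$. By Assumption 4,
$$GH_0(u)=u+Gx^0-u^0\le u-\tau_0\mathbf 1,\qquad\|H_0(\xi_s)-x_s\|\le R+bR+L\sqrt m\,\tau_0\le3R.$$
Thus (11) holds for $k=0$.

*Induction step.* Assume (11) for $k-1$. Then $x^{k-1}$ is feasible by Lemma 2. By Chebyshev's inequality, with conditional probability at least $1-p_k$,
$$\gamma^{-1}\|\nabla\hat f_k(x_s)-\nabla f_{x^{k-1}}(x_s)\|\le(1-q)R_k/6.$$
Also $L\sqrt m\,\tau_k\le(1-q)R_k/6$. By Lemma 1, $H_k$ is then a $(\tau_k,r_k)$-rule with $r_k=aR_{k-1}+(1-q)R_k/3$. The inequality $a+b\rho+(1-q)\rho/2\le\rho$ gives
$$r_k+L\sqrt m\,\tau_k\le(1-b)R_k.\tag{12}$$
In particular, $H_{k-1}$ and $H_k$ are both $(\tau_k,3R_{k-1})$-rules. Since $\rho\ge1/2$, we have $\tau_{k-1}/4\le\tau_k/2$, so Lemma 3 applies and fails with conditional probability at most $p_k$. When it succeeds, Lemma 2 and (12) give $\|x^k-x_s\|\le R_k$. This proves (11).

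*Counting.* Put $j=k_\delta-k$, so that $R_k\ge\rho^{-j}\delta/2$. The objective batches have total size at most
$$k_\delta+C\sigma_l^2\delta^{-2}\sum_{j\ge0}\rho^j.$$
If $\tau_k=(1-q)R_k/(6L\sqrt m)$, then (3) is at most
$$C\sqrt m+C\,\frac{L^2\sigma^2m^{3/2}}{\delta^2}\,\rho^{2j}\big(\ln(2m)+j\big).$$
Under the same condition with $k=0$, this expression also bounds the initial batch. Summing, and using $k_\delta\le C\ln(2R/\delta)$, gives (4) with $C'=C\sqrt m$ for these epochs.

The remaining epochs satisfy $(1-q)R_k>3L\sqrt m\,\mu$. There are none if $\mu\ge R/(3L\sqrt m)$. In general, their number is bounded independently of $\delta$. Their transfer and initialization costs depend on $\delta$ only through $\ln(1/p_k)\le C\ln(2R/\delta)$, so they are absorbed in the last term of (4). ∎

### D. Proof of Theorem 2

We use the chain rule for relative entropy in the following form (see [20]). Run one algorithm on two instances $\phi,\phi'$ up to a bounded stopping time $\mathsf t$. The laws of the stopped histories, including the algorithm's random seed, have relative entropy
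$$\frac1{2\sigma^2}\,\mathbb E_\phi\sum_{t\le\mathsf t}\|\phi(x_t)-\phi'(x_t)\|^2,\tag{13}$$
where $x_t$ now denotes the $t$-th deployment.

*Step 1: instances.* Set
$$r=\frac{10\delta}b,\qquad\Delta=\frac{10\delta}{\sqrt m},\qquad h=\frac{10r}{\sqrt m},\qquad J=\Big\lfloor\frac{b\sqrt m}{10}\Big\rfloor,\qquad r_j=3r+\frac{jh}b.$$
Then $3r=r_0\le r_J\le4r$. Draw $\vartheta\in\{0,\Delta\}^m$ and $i_1,\dots,i_J\in\{1,\dots,m\}$ uniformly and independently. With $\chi(s)=\min\{1,\max\{0,s\}\}$ and the standard basis vectors $e_i$, define
$$\phi(x)=\chi\Big(\frac{3r-\|x\|}r\Big)\vartheta+h\sum_{j=1}^J\chi\Big(\frac{r_j-\|x\|}{h/b}\Big)e_{i_j}.$$

As functions of $\|x\|$, the summands vary on intervals with disjoint interiors, each at speed at most $b$. So $\phi$ is $b$-Lipschitz. It is nonnegative and vanishes for $\|x\|\ge4r$. On $\|x\|\le2r$ it takes the constant value
$$x_s=\vartheta+h\sum_je_{i_j},\qquad\|x_s\|\le2br<2r.$$
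This point is therefore the equilibrium. It is also the unique optimal point, because every feasible $x$ with $\|x\|\le2r$ satisfies $x\ge x_s\ge0$.

Since $\|x^0\|=R/2\ge4r$, we have $\phi(x^0)=0$ and $\|x^0-x_s\|\le R$. Every such instance thus belongs to $\mathcal Q(m,b,\sigma,R)$. Let $P$ be the joint law of the random instance and the run.

*Step 2: many deployments lie in the inner ball.* Fix an integer $0\le k\le\Lambda/5000$. Let $A_k$ be the event that at least $2k+1$ deployments satisfy $\|x_t\|\le3r$. We claim that
$$P\big(A_k^c\cap\{\|\hat x-x_s\|\le\delta\}\big)\le0.59.\tag{14}$$

Modify the algorithm so that it halts with output $0$ just before its $(2k+1)$-th such deployment. Condition on $i_1,\dots,i_J$. Subtract $h\sum_je_{i_j}$ from the output, and round each coordinate to $\{0,\Delta\}$ to estimate $\vartheta$.

Changing one coordinate of $\vartheta$ changes $\phi$ by at most $\Delta$, and only on $\|x\|<3r$. By (13), the two laws of the modified run have relative entropy at most $k\Delta^2/\sigma^2\le1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$. Each coordinate is therefore estimated wrongly with probability at least $0.45$.

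On the event in (14), the fraction of wrong coordinates is at most $4\delta^2/(m\Delta^2)=0.04$. If that event has probability $\pi$, then $0.45\le0.04+1-\pi$, which proves (14).

Take $k=\lfloor\Lambda/5000\rfloor$. By accuracy and (14), $P(A_k)\ge0.31$. Hence $N\ge2k+1\ge\Lambda/5000$, which is (i).

For the rest of the proof, let $K\le\Lambda/5000$. We may take $K$ to be an integer. By Definition 3 and (14),
$$P\big(A_K\cap\{\text{at most }K\text{ deployments are infeasible}\}\big)\ge0.31.\tag{15}$$

*Step 3: disjoint ways to exceed the budget.* Suppose $J\ge1$. For $1\le j\le J$, define
$$V_j(t)=\#\{t'\le t:\ \|x_{t'}\|\le r_{j-1}\text{ and }(x_{t'})_{i_j}<0.8h\}.$$
Each counted deployment violates constraint $i_j$ by more than $0.2h$, because $\phi_{i_j}\ge h$ on $\|x\|\le r_{j-1}$.

Let $\mathsf t_j$ be the time of the $(2K+1)$-th deployment in $\|x\|\le r_{j-1}$, or the end of the run if there is no such deployment. Put
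$$D_j=\{V_j(\mathsf t_j)>K,\ \text{ and }V_{j'}(\mathsf t_j)\le K\text{ for all }j'\ne j\}.$$
These events are disjoint. Indeed, if $j'\ne j$, $D_j$ occurs and $\mathsf t_j\le\mathsf t_{j'}$, then $V_j(\mathsf t_{j'})>K$, so $D_{j'}$ does not occur. Thus $\sum_jP(D_j)\le1$, and Jensen's inequality gives
$$\sum_{j=1}^J\ln\frac1{P(D_j)}\ge J\ln J.\tag{16}$$

*Step 4: resampling one shell.* Adjoin an independent uniform index $i'$, which plays no role under $P$. Let $Q_j$ be the law under which the observations come from the instance with $i_j$ replaced by $i'$. The counters and the event $D_j$ are still defined using $i_1,\dots,i_J$.

Under $Q_j$, the generating instance and the run have the same joint law as under $P$, and $i_j$ is independent of both. By (15), with probability at least $0.31$, the event $A_K$ occurs and at most $K$ deployments are infeasible for the generating instance. On this event, $V_{j'}\le K$ throughout the run for all $j'\ne j$. Moreover, exactly $2K+1$ deployments lie in $\|x\|\le r_{j-1}$ up to time $\mathsf t_j$.

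Each of these points has norm at most $4r$, so at most $m/4$ of its coordinates reach $0.8h=8r/\sqrt m$. Condition on the generating instance and the run, and average over $i_j$. The expected number of these points not counted by $V_j$ is at most $(2K+1)/4$. By Markov's inequality, $V_j(\mathsf t_j)>K$ with conditional probability at least $1/2$. Hence
$$Q_j(D_j)\ge0.155>1/7.\tag{17}$$

*Step 5: information.* Let $N_j$ be the number of deployments with $r_{j-1}<\|x_t\|\le r_j$. The instances used by $Q_j$ and $P$ differ by at most $\sqrt2\,h$, and only on $\|x\|<r_j$. At most $N_j+2K+1$ deployments fall in this ball up to time $\mathsf t_j$.

Restrict both laws to the random parameters and the history stopped at $\mathsf t_j$, which together determine $D_j$. The parameters have the same law under both, and $\mathbb E_{Q_j}N_j=\mathbb E_PN_j$. By (13), data processing and (17),
$$\frac{h^2}{\sigma^2}\big(\mathbb E_PN_j+2K+1\big)\ \ge\ Q_j(D_j)\ln\frac1{P(D_j)}-\ln2\ \ge\ \frac17\ln\frac1{P(D_j)}-1.$$
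Sum over $j$, and use (16), $\sum_jN_j\le N$ and $\sigma^2/h^2=b^2\Lambda/10^4$. This gives
$$N\ge J\left[\frac{b^2\Lambda}{10^4}\Big(\frac{\ln J}7-1\Big)-2K-1\right].$$
Since $\delta\le\sigma$, we have $\Lambda\ge1$ and $2K+1\le2\Lambda$. As $J=\lfloor b\sqrt m/10\rfloor$, statement (ii) follows for all $m$ above a threshold that depends only on $b$. Below that threshold, (ii) follows from (i) after decreasing $c_b$. ∎
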